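# Topological Least Mean Squares under Arbitrary Temporal Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the mean-square behavior of the topological least-mean-squares (Topo-LMS) algorithm over simplicial complexes. The known expressions for its mean-square deviation (MSD) and convergence rate assume independent regressors and approximate their fourth-order moments. We remove both simplifications, and assume no mixing or Markov property in their place. Under a moment condition that covers independent regressors and all bounded regressors, we bound the distance between the true and the predicted learning curves, uniformly in time and up to a sharp step-size threshold. Dependence enters only through partial sums of one autocovariance sequence, and the constant depends neither on the complex nor on the conditioning of the data. As a result, the first-order MSD formula holds for all bounded ergodic data, with remainder $O(\mu^2)$ when the autocovariances are summable. Matching lower bounds show that long memory produces a larger remainder. Under a uniform integrability condition, we also identify the second-order term of the MSD.

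**Index Terms**—Adaptive learning, topological signal processing, independence assumption, long-range dependence.

## I. Introduction

Flows on networks can be modeled as signals on the edges of a simplicial complex, and filtered by polynomials of its Hodge Laplacians [2], [3]. Marinucci, Battiloro and Di Lorenzo [1] proposed Topo-LMS to identify such a filter from noisy, partially sampled flows. Their Theorem 1 gives the steady-state MSD and the convergence rate, and is the basis of their sampling design. Its derivation treats regressors at different times as independent, and replaces a matrix of fourth-order moments by a product of second-order ones. As acknowledged in [1], independence does not hold in the model itself, where consecutive regressors share input samples.

For classical LMS, this difficulty has a long history. Independent data are well understood under a fourth-moment condition [4], [5]. Small-step analyses for dependent data go back to [6], [7]. The closest mean-square results are those of Guo, Ljung and Wang [8], who approximate the error covariance by a deterministic recursion, and of Aguech, Moulines and Priouret [9], who develop a perturbation expansion. Both use weak dependence and exponential moment stability of the random matrix products. Markovian data are treated in [10], [11], and long-memory additive noise in [12]. Recently, Li and Wu [13] proved Gaussian limit laws for ergodic regressors and, for noise with a single variance, found the first correction to the conditional error covariance. Their results do not control the MSD. Indeed, they construct regressors with Gaussian marginals for which the MSD is infinite at every small step-size.

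Our analysis differs from these works in two ways. First, it gives two-sided mean-square bounds from covariance information alone, even when exponential moment stability fails. Second, it allows the noise variance to change from edge to edge, as in [1]. This feature is what makes the MSD sensitive to long memory.

**Contributions.** We strengthen [1, Theorem 1] as follows.

- We bound the error of the independence theory at every iteration, under arbitrary temporal dependence of inputs and sampling (Theorem 1). This yields the MSD and rate formulas with quantified errors (Corollary 1).
- We compute the second-order term of the MSD, with one formula for short and long memory (Theorem 2).
- We show that the bounds are attained. In a family of bounded white inputs, the remainder is $O(\mu^2)$ if and only if an autocovariance sequence is summable (Theorem 3).

The proofs use the energy relation of adaptive filtering [14] and summation by parts, as in averaging theory [15]. The new step, Lemma 2, handles poorly excited time intervals through the energy dissipated in them, so that no contraction estimate is needed.

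**Outline.** Section II recalls the model. Section III presents the mean-square analysis, Section IV shows that it is sharp, and Section V concludes. Proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, $\|\mathbf u\|_{\mathbf A}^2=\mathbf u^T\mathbf A\mathbf u$, and $\|U\|_{L^2}^2=\mathbb E\|U\|^2$. The positive semidefinite order is $\preceq$. The symbol $\asymp$ denotes equality up to constant factors.

## II. Background

### A. Signal Model

Consider a simplicial complex with $E$ edges and incidence matrices $\mathbf B_1,\mathbf B_2$. Its lower and upper Laplacians are $\mathbf L_d=\mathbf B_1^T\mathbf B_1$ and $\mathbf L_u=\mathbf B_2\mathbf B_2^T$. For an edge signal $\mathbf x(n)$ and a filter order $M\ge0$, the regressor matrix

$$\mathbf X(n)=\big[\mathbf x(n),\mathbf L_u\mathbf x(n-1),\dots,\mathbf L_u^M\mathbf x(n-M),\mathbf L_d\mathbf x(n-1),\dots,\mathbf L_d^M\mathbf x(n-M)\big]\tag{1}$$

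has $d=2M+1$ columns. The observations are

$$\mathbf y(n)=\mathbf D(n)\big[\mathbf X(n)\mathbf h^o+\mathbf v(n)\big].\tag{2}$$

Here $\mathbf D(n)$ is a random diagonal $0/1$ sampling matrix. The noise $\mathbf v(n)$ has diagonal covariance $\mathbf C_v$, with largest entry $\sigma^2>0$.

### B. Topo-LMS and Its Independence Theory

The algorithm is $\mathbf h(n+1)=\mathbf h(n)+\mu\mathbf X(n)^T\mathbf D(n)(\mathbf y(n)-\mathbf X(n)\mathbf h(n))$. Define

$$\mathbf H(n)=\mathbf X(n)^T\mathbf D(n)\mathbf X(n),\qquad \mathbf G(n)=\mathbf X(n)^T\mathbf D(n)\mathbf C_v\mathbf X(n),\tag{3}$$

so that $\mathbf 0\preceq\mathbf G(n)\preceq\sigma^2\mathbf H(n)$. The error $\widetilde{\mathbf h}(n)=\mathbf h^o-\mathbf h(n)$ obeys

$$\widetilde{\mathbf h}(n+1)=(\mathbf I-\mu\mathbf H(n))\widetilde{\mathbf h}(n)-\mu\mathbf g(n),\qquad \mathbf g(n)=\mathbf X(n)^T\mathbf D(n)\mathbf v(n).\tag{4}$$

Let $\mathbf C=\mathbb E\mathbf H(n)$, $\mathbf G=\mathbb E\mathbf G(n)$ and $\mathbf Q=\mathbf I-\mu\mathbf C$. Let $\delta$ and $\nu$ be the smallest and largest eigenvalues of $\mathbf C$. For independent regressors $\mathbf D(n)\mathbf X(n)$, [1, Theorem 1] gives the MSD and the convergence rate as

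$$\mathrm{MSD}=\frac\mu2\mathrm{Tr}(\mathbf G\mathbf C^{-1})+O(\mu^2),\qquad \alpha\simeq1-2\mu\delta.\tag{5}$$

The first formula is stated for $\mu<2/\nu$, and the second for $\mu\ll2\delta/\nu^2$.

## III. Mean-Square Analysis without Independence

We work under the following assumptions. They allow the sampling to be correlated across edges, across time, and with the input.

*Assumption 1 (Noise):* The noise is i.i.d. with zero mean. The noise sequence, $\mathbf h(0)$, and the process $\{\mathbf X(n),\mathbf D(n)\}$ are mutually independent. The matrix $\mathbf P_0=\mathbb E\{\widetilde{\mathbf h}(0)\widetilde{\mathbf h}(0)^T\}$ is finite.

*Assumption 2 (Constant means):* $\mathbf H(n)$ is square integrable, $\mathbf C$ and $\mathbf G$ do not depend on $n$, and $\mathbf C\succ\mathbf 0$.

*Assumption 3 (Moment condition):* Let $\mathcal F_n$ be the $\sigma$-field generated by $\{\mathbf H(m):m>n\}$. There is a constant $L$ such that, for all $n$,

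$$\mathbb E\{\mathbf H(n)^2\mid\mathcal F_n\}\preceq L\,\mathbb E\{\mathbf H(n)\mid\mathcal F_n\}.\tag{6}$$

Condition (6) holds whenever $\|\mathbf H(n)\|\le L$, whatever the dependence. It also holds for independent regressors with bounded fourth moments, where it reduces to the condition used in [4], [5]. It therefore covers the setting of [1] as soon as the moments approximated there are bounded. Some condition of this kind is needed, by the example in [13].

### A. A Measure of Dependence

Regard the pair of normalized fluctuations

$$\boldsymbol\xi(n)=\Big(\mathbf C^{-1/2}(\mathbf H(n)-\mathbf C)\mathbf C^{-1/2},\ \sigma^{-2}\mathbf C^{-1/2}(\mathbf G(n)-\mathbf G)\mathbf C^{-1/2}\Big)\tag{7}$$

as a vector in $\mathbb R^{2d^2}$. For $N\ge1$, set

$$\rho_N=\sup_n\max_{1\le m\le N}\Big\|\sum_{k=0}^{m-1}\mathbb E\{\boldsymbol\xi(n+k)\boldsymbol\xi(n)^T\}\Big\|_*,\qquad \varepsilon_N=\frac{\rho_N}{N}.\tag{8}$$

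Since $\|\mathbb E\{\mathbf u\mathbf w^T\}\|_*\le\|\mathbf u\|_{L^2}\|\mathbf w\|_{L^2}$, we always have $\varepsilon_N\le\rho_1<\infty$. For independent regressors, $\rho_N=\rho_1$.

We call the data *stationary* if $\{\mathbf H(n),\mathbf G(n)\}$ is strictly stationary, and then index them by $\mathbb Z$. In this case $\rho_N$ is bounded if the autocovariances of $\boldsymbol\xi$ are summable, or if the data are periodic. For stationary ergodic data, the mean ergodic theorem gives $\varepsilon_N\to0$.

### B. Stochastic Behavior

By Assumption 1, $\mathbb E\|\widetilde{\mathbf h}(n)\|^2=T(n)+V(n)$, where $T(n)$ is due to the initial error and $V(n)$ to the noise. The approximate theory of [1] predicts

$$\bar T(n)=\mathrm{Tr}(\mathbf P_0\mathbf Q^{2n}),\qquad \bar V(n)=\mu^2\sum_{k=0}^{n-1}\mathrm{Tr}(\mathbf G\mathbf Q^{2k}).\tag{9}$$

Our main result bounds the error of both predictions.

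**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\mu L\le2-\theta$ for some $\theta\in(0,1]$. Put $N=\lceil1/(\mu L)\rceil$. There is a constant $c_\theta$, depending only on $\theta$, such that for every $n\ge0$,*

$$|T(n)-\bar T(n)|\le c_\theta\,d\,\varepsilon_N\,\mathrm{Tr}(\mathbf P_0),\tag{10}$$

$$|V(n)-\bar V(n)|\le c_\theta\,d\,\varepsilon_N\,\mu\sigma^2.\tag{11}$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *In the setting of Theorem 1, suppose that the regressors are independent, or that the data are stationary with $\varepsilon_m\to0$ as $m\to\infty$. Then $T(n)\to0$. After enlarging $c_\theta$, every limit point $\mathrm{MSD}$ of $\mathbb E\|\widetilde{\mathbf h}(n)\|^2$ satisfies*

$$\Big|\mathrm{MSD}-\frac\mu2\mathrm{Tr}(\mathbf G\mathbf C^{-1})\Big|\le c_\theta\,d\,\sigma^2\mu\,(\mu\nu+\varepsilon_N)\le c_\theta\,d\,\sigma^2\mu^2L\,(1+\rho_N).\tag{12}$$

*In the stationary case the limit exists. Moreover, if $\mu(\delta+\nu)\le2$, then for every $n$,*

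$$\Big|\max_{\mathrm{Tr}(\mathbf P_0)=1}T(n)-(1-\mu\delta)^{2n}\Big|\le c_\theta\,d\,\varepsilon_N.\tag{13}$$

*Proof.* See Appendix B. ∎

Thus the remainder in (5) is $o(\mu)$ for all bounded ergodic data, and $O(\mu^2)$ when $\rho_N$ is bounded. The rate statement (13) does not require $\mu\ll2\delta/\nu^2$. In fact, the ratio $\nu/\delta$ appears in none of the bounds, and $\rho_N$ is unchanged if the columns of $\mathbf X(n)$ are rescaled. This matters because the Laplacian powers in (1) can make $\nu/\delta$ exponentially large in $M$.

**Remark 1** (Large complexes). Let $M$, the vertex degrees and the input amplitudes be bounded, and let $\delta$ be at least a constant multiple of $E$. Suppose that the input–sampling processes of different edges are mutually independent. Then $\mathbf H(n)$ and $\mathbf G(n)/\sigma^2$ are sums of $E$ bounded terms, each independent of all but a bounded number of the others. Hence $\varepsilon_N\le\rho_1=O(1/E)$. On such complexes, (9) is accurate for any temporal dependence, even if $\mu L$ is not small.

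**Remark 2** (Unbounded dependent inputs). Condition (6) can fail for Gaussian inputs when $M\ge1$. For the unmodified algorithm with such inputs, our results do not replace [8]. However, (6) can be enforced by sampling no edge when $\|\mathbf H(n)\|>L$. For stationary ergodic data, this changes $\mathbf C$, $\mathbf G$ and $\varepsilon_N$ by $O(\eta_L)$, where $\eta_L=\|\mathbf H(0)1_{\{\|\mathbf H(0)\|>L\}}\|_{L^2}\to0$. Taking $L=\mu^{-1/2}$ in (12) gives $\mathrm{MSD}=\frac\mu2\mathrm{Tr}(\mathbf G\mathbf C^{-1})+o(\mu)$ for this sampling rule, without assuming (6).

### C. The Second-Order Term

Let $\mathbf S$ solve $\mathbf C\mathbf S+\mathbf S\mathbf C=\mathbf G$, and define the zero-mean process

$$\boldsymbol\Xi(n)=\mathbf G(n)-\mathbf H(n)\mathbf S-\mathbf S\mathbf H(n).$$

**Theorem 2.** *Let Assumptions 1–2 hold. Let the data be stationary, with $\|\mathbf H(n)\|\le L$, $\rho_1>0$ and $\varepsilon_m\to0$. Suppose that the variables $\|\sum_{k=1}^{m}(\mathbf H(k)-\mathbf C)\|^2/(m\rho_m)$, $m\ge1$, are uniformly integrable. Then, as $\mu\to0$, with $N=\lceil1/(\mu L)\rceil$,*

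$$\begin{aligned}\mathrm{MSD}={}&\frac\mu2\mathrm{Tr}(\mathbf G\mathbf C^{-1})+\frac{\mu^2}2\,\mathbb E\,\mathrm{Tr}\big(\mathbf C^{-1}\mathbf H(0)\mathbf S\mathbf H(0)\big)\\&-\mu^2\sum_{k\ge1}\mathbb E\,\mathrm{Tr}\big(\mathbf C^{-1}\mathbf H(k)\mathbf Q^{k-1}\boldsymbol\Xi(0)\mathbf Q^{k-1}\big)+o(\mu\varepsilon_N).\end{aligned}\tag{14}$$

*If the autocovariances of $\boldsymbol\xi$ are absolutely summable, $\mathbf Q$ may be replaced by $\mathbf I$ and the error is $o(\mu^2)$.*

*Proof.* See Appendix C. ∎

In the summable case, uniform integrability holds whenever $\mathbf H(n)$ obeys the central limit theorem with its long-run covariance. If all edges have the same noise variance, then $\mathbf S=\sigma^2\mathbf I/2$ and $\boldsymbol\Xi(n)=\mathbf 0$. The series in (14) then vanishes, and the remaining correction agrees with the one in [13].

## IV. Sharpness of the Bounds

The threshold $\mu L<2$ cannot be raised. Take one edge, $M=0$, i.i.d. inputs $\pm1$, and independent sampling with probability $p$. Then $L=1$ and $V(n)=\mu^2\sigma^2p\sum_{k<n}(1-p\mu(2-\mu))^k$. This diverges for $\mu\ge2$, although the condition $\mu<2/\nu$ allows any $\mu<2/p$.

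We now show that the factor $\varepsilon_N$ cannot be reduced. Take four disjoint filled triangles, labeled by $(i,j)\in\{1,2\}\times\{0,1\}$, and let $\mathbf e_{i,j}$ be the indicator of one edge of triangle $(i,j)$. Let $M=1$, $\mathbf D(n)=\mathbf I$ and $\mathbf P_0=\mathbf I$. The noise variance is $\sigma^2$ on the triangles with $i=1$, and zero on the others. The input is

$$\mathbf x(n)=\chi(n)\big[\mathbf e_{1,j(n)}+s(n)\,\mathbf e_{2,j(n)}\big],\qquad j(n)=(n+\phi)\bmod2.\tag{15}$$

Here the $\chi(n)$ are i.i.d. fair signs, $\phi$ is a fair bit, and $s(n)$ is a stationary $0/1$ process with mean $1/2$. These three are mutually independent. The input is bounded, stationary, zero-mean and temporally uncorrelated.

**Theorem 3.** *Suppose that the autocovariance $\gamma(k)$ of $s(n)$ is nonnegative and tends to zero. Then Corollary 1 applies with $L=12$, and $\rho_N\asymp\sum_{k=0}^{N-1}\gamma(k)$. There are absolute constants $c_1,c_2>0$ such that, for $0<\mu\le1/24$ and $N=\lceil1/(12\mu)\rceil$,*

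$$\mathrm{MSD}-\frac\mu2\mathrm{Tr}(\mathbf G\mathbf C^{-1})\ge\mu\sigma^2(c_1\varepsilon_N-c_2\mu),\tag{16}$$

$$T(2N)-\bar T(2N)\ge c_1\varepsilon_N-c_2\mu.\tag{17}$$

*In particular, the remainder in (5) is $O(\mu^2)$ if and only if $\sum_k\gamma(k)<\infty$.*

*Proof.* See Appendix D. ∎

For example, take a stationary renewal process whose intervals have length greater than $k$ with probability $(1+k)^{-1-b}$, where $b>0$. Let $s(n)$ equal an independent fair bit on each interval. Then $4\gamma(k)$ is the probability that $0$ and $k$ lie in the same interval, so $\gamma(k)\asymp k^{-b}$. By (12) and (16), the remainder has exact order $\mu^{1+b}$ for $b<1$, and $\mu^2\log(1/\mu)$ for $b=1$.

**Remark 3.** In this example, $s$ vanishes at $n$ consecutive times with probability at least $2\gamma(n)$. Hence $2\gamma(n)(1-\mu)^{2n}\le T(n)\le3(1-\mu)^{2n}$, while $\delta=3/2$. So (13) cannot be turned into a statement about $\lim_nT(n)^{1/n}$, even for $b>1$. If the first term of (15) is deleted, then $T(n)\ge2\gamma(n)$. Exponential mean-square stability then fails, yet Corollary 1 still applies.

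## V. Conclusions

We have shown that the accuracy of the independence theory for Topo-LMS is governed by the autocovariance of the normalized Gram matrices, averaged over about $1/(\mu L)$ lags. The bound holds along the whole learning curve and is sharp in order. It justifies the MSD constraint in the sampling design of [1] for dependent data, and gives the order of the margin to add under long memory. Our analysis does not cover the distributed algorithm, or autoregressive use of the model, in which past noise enters the regressors.

# Supplementary Material

## Appendix A: Proof of Theorem 1

Fix $n\ge1$, and put $\ell=\mu L$ and $\varepsilon=\varepsilon_N$. Note that $N\ell\le2$. We write $\lesssim$ for inequality up to a factor depending only on $\theta$. Light-face letters denote the rescaled, time-reversed data:

$$H_k=\mu\mathbf H(n-1-k),\quad G_k=\mu\sigma^{-2}\mathbf G(n-1-k),\quad \xi_k=\boldsymbol\xi(n-1-k),\qquad0\le k<n.$$

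Let $C=\mathbb EH_k$, $G=\mathbb EG_k$ and $Q=I-C$. A tilde on a light-face letter denotes centering. Then $0\preceq G_k\preceq H_k$ and $\xi_k=(C^{-1/2}\tilde H_kC^{-1/2},\,C^{-1/2}\tilde G_kC^{-1/2})$.

By Jensen's inequality and (6), $B=\mathbb E\{H_k\mid\mathcal F_{n-1-k}\}$ satisfies $B^2\preceq\ell B$, so $B\preceq\ell I$. Hence $C\preceq\ell I$, and every square-integrable function $u$ of $H_0,\dots,H_{k-1}$ satisfies

$$\mathbb E\|H_ku\|^2\le\ell\,\mathbb E\|u\|_{H_k}^2\le\ell^2\,\mathbb E\|u\|^2.\tag{18}$$

For each eigenvalue $\lambda$ of $C$, the number $q=1-\lambda$ satisfies

$$1-q^2\ge\theta\lambda,\qquad1-|q|\ge\theta\lambda/2.\tag{19}$$

Let $a$ be a unit eigenvector of $C$ with eigenvalue $\lambda$. Define

$$w_0=a,\quad w_{k+1}=(I-H_k)w_k,\qquad a_k=q^ka,\qquad f_k=w_k-a_k.$$

These vectors are square integrable by (18), and

$$f_0=0,\qquad f_{k+1}=f_k-H_kf_k-u_k,\qquad u_k=\tilde H_ka_k.\tag{20}$$

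Iterating (4) gives $a^T\widetilde{\mathbf h}(n)=w_n^T\widetilde{\mathbf h}(0)-\mu\sum_{k<n}w_k^T\mathbf g(n-1-k)$. By Assumption 1, with $a$ ranging over an orthonormal eigenbasis of $C$,

$$T(n)=\sum_a\mathbb E\|w_n\|_{\mathbf P_0}^2,\qquad V(n)=\mu\sigma^2\sum_a\sum_{k<n}\mathbb E\|w_k\|_{G_k}^2.\tag{21}$$

Replacing $w_k$ by $a_k$ in (21) gives $\bar T(n)$ and $\bar V(n)$. We will control the difference through

$$e_k=\mathbb E\|f_k\|_{H_k}^2,\qquad\Lambda^2=\max_{k\le n}\mathbb E\|f_k\|^2+\sum_{k<n}e_k<\infty.$$

We need three lemmas. A *block* is a set $\mathcal I$ of at most $N$ consecutive indices. For deterministic linear maps $\mathcal S_k$ from $\mathbb R^{2d^2}$ to a Euclidean space, put

$$[\mathcal S]_{\mathcal I}=\sqrt N\Big(\max_{k\in\mathcal I}\|\mathcal S_k\|+\sum_{k,k+1\in\mathcal I}\|\mathcal S_{k+1}-\mathcal S_k\|\Big).$$

**Lemma 1.** *For two such sequences $\mathcal S_k,\mathcal T_k$, the sum of $\mathbb E\langle\mathcal S_k\xi_k,\mathcal T_j\xi_j\rangle$ over all $k,j\in\mathcal I$, or over those with $k<j$, has modulus at most $3N\varepsilon[\mathcal S]_{\mathcal I}[\mathcal T]_{\mathcal I}$.*

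*Proof.* Let $k_0=\min\mathcal I$. For $j\in\mathcal I$,

$$\sum_{k=k_0}^j\mathcal S_k\xi_k=\mathcal S_{k_0}\sum_{k=k_0}^j\xi_k+\sum_{i=k_0+1}^j(\mathcal S_i-\mathcal S_{i-1})\sum_{k=i}^j\xi_k.$$

By (8), $\|\sum_{k=i}^j\mathbb E\xi_k\xi_j^T\|_*\le N\varepsilon$. Pair the identity with $\mathcal T_j\xi_j$, take expectations, and sum over $j$. This bounds the sum over $k\le j$ by $N\varepsilon[\mathcal S]_{\mathcal I}[\mathcal T]_{\mathcal I}$. The same bound holds for the sum over $k\ge j$ by symmetry, and for the sum over $k=j$ because $\rho_1\le N\varepsilon$. Both claims follow. ∎

For deterministic vectors $y_k$, define $[y]_{\mathcal I}$ in the same way, using the norm $\|\cdot\|_C$. The product rule for differences gives

$$[\mathcal S]_{\mathcal I}\le[y]_{\mathcal I}[y']_{\mathcal I}/\sqrt N\quad\text{when}\quad\mathcal S_k(U_1,U_2)=y_k^TC^{1/2}U_iC^{1/2}y_k',\quad i\in\{1,2\}.\tag{22}$$

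Define also

$$\mathcal N(y)=\max_k\|y_k\|+\sum_k\|y_{k+1}-y_k\|+\Big(\sum_k\|y_k\|_C^2\Big)^{1/2}.$$

By (19), the sequence $(a_k)$ has $\mathcal N(a)\lesssim1$. For a partition into blocks that all have length $N$, except possibly the first,

$$\sum_{\mathcal I}[y]_{\mathcal I}^2\lesssim\mathcal N(y)^2.\tag{23}$$

Indeed, $[y]_{\mathcal I}\le\sqrt N\min_{\mathcal I}\|y_k\|_C+2\sqrt{N\ell}\sum_{k,k+1\in\mathcal I}\|y_{k+1}-y_k\|$. The first term is at most $(\sum_{\mathcal I}\|y_k\|_C^2)^{1/2}$ on a full block, and at most $\sqrt2\max_k\|y_k\|$ on the first block.

**Lemma 2.** *Let $m\le n$, and let $J_k=G_kz_k-H_ky_k$ with $y_k,z_k$ deterministic. Put $\beta=\mathcal N(y)+\mathcal N(z)+\sum_{k<m}\|\mathbb EJ_k\|$. Then*

$$\Big|\sum_{k<m}\mathbb E f_k^T\tilde J_k\Big|\lesssim\beta(\sqrt\varepsilon\,\Lambda+\varepsilon).$$

*Proof.* Partition $\{0,\dots,m-1\}$ as in (23), and fix a block $\mathcal I=\{k_0,\dots,k_1\}$. Put

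$$B_{\mathcal I}=[y]_{\mathcal I}+[z]_{\mathcal I},\qquad R_{\mathcal I}=\Big(\sum_{\mathcal I}e_k\Big)^{1/2}+\sqrt\varepsilon\,[a]_{\mathcal I},\qquad Z_k=\sum_{i=k}^{k_1}\tilde J_i.$$

*Step 1: estimates within the block.* We can write $\tilde J_k=C^{1/2}\mathcal T_k\xi_k$ and $u_k=C^{1/2}\mathcal S_k\xi_k$, with $[\mathcal T]_{\mathcal I}\le B_{\mathcal I}$ and $[\mathcal S]_{\mathcal I}\le[a]_{\mathcal I}$. Apply Lemma 1 to $\mathcal I$ and its sub-blocks, and use $N\|C\|\le2$. For $k\in\mathcal I$ this gives

$$\|C^{-1/2}Z_k\|_{L^2}\lesssim\sqrt{N\varepsilon}\,B_{\mathcal I},\qquad\|Z_k\|_{L^2}\lesssim\sqrt\varepsilon\,B_{\mathcal I},\tag{24}$$

$$\Big\|\sum_{i=k_0}^ku_i\Big\|_{L^2}\lesssim\sqrt\varepsilon\,[a]_{\mathcal I},\qquad\Big|\sum_{i,j\in\mathcal I,\ i<j}\mathbb Eu_i^T\tilde J_j\Big|\lesssim\varepsilon\,[a]_{\mathcal I}B_{\mathcal I}.\tag{25}$$

By (18) and Cauchy–Schwarz, $\sum_{\mathcal I}\|H_kf_k\|_{L^2}\le(N\ell\sum_{\mathcal I}e_k)^{1/2}\lesssim R_{\mathcal I}$. With (20) and (25), this gives $\|f_k-f_{k_0}\|_{L^2}\lesssim R_{\mathcal I}$.

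Let $\zeta^2=\sum_{\mathcal I}\|f_{k_0}\|_{H_k}^2$. The triangle inequality and (18), applied to $f_k-f_{k_0}$, yield

$$\|\zeta\|_{L^2}\le\Big(\sum_{\mathcal I}e_k\Big)^{1/2}+\Big(\ell\sum_{\mathcal I}\mathbb E\|f_k-f_{k_0}\|^2\Big)^{1/2}\lesssim R_{\mathcal I}.\tag{26}$$

*Step 2: summation by parts.* By (20),

$$\sum_{\mathcal I}f_k^T\tilde J_k=f_{k_0}^TZ_{k_0}-\sum_{k=k_0}^{k_1-1}(H_kf_k)^TZ_{k+1}-\sum_{i,j\in\mathcal I,\ i<j}u_i^T\tilde J_j.$$

By Step 1, the expectations of the last two sums have modulus $\lesssim\sqrt\varepsilon R_{\mathcal I}B_{\mathcal I}$. The first term vanishes on the first block, since $f_0=0$. To bound it, we may therefore assume that $|\mathcal I|=N$.

*Step 3: well-excited blocks.* Let $\Omega=\{\sum_{\mathcal I}H_k\succeq NC/2\}$. On $\Omega$ we have $\|f_{k_0}\|_C\le\sqrt{2/N}\,\zeta$. Hence (24) and (26) give

$$\mathbb E\{1_\Omega|f_{k_0}^TZ_{k_0}|\}\lesssim\sqrt\varepsilon R_{\mathcal I}B_{\mathcal I}.$$

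*Step 4: poorly excited blocks.* On $\Omega^c$ we have $\|\sum_{\mathcal I}\xi_k\|>N/2$. Lemma 1 and Chebyshev's inequality give $\mathbb P(\Omega^c)\le12\varepsilon$.

Let $W=\sum_{\mathcal I}(\|y_k\|_{H_k}^2+\|z_k\|_{H_k}^2)$. Since $0\preceq G_k\preceq H_k$, Cauchy–Schwarz gives

$$|f_{k_0}^TZ_{k_0}|\le\zeta\sqrt{2W}+\|f_{k_0}\|\sum_{\mathcal I}\|\mathbb EJ_k\|.$$

We have $\mathbb EW\le B_{\mathcal I}^2$. Lemma 1 and (22) give $\mathrm{Var}\,W\le3\varepsilon B_{\mathcal I}^4$. Thus

$$\mathbb E\{1_{\Omega^c}W\}\le\mathbb P(\Omega^c)\,\mathbb EW+\big(\mathbb P(\Omega^c)\,\mathrm{Var}\,W\big)^{1/2}\lesssim\varepsilon B_{\mathcal I}^2.$$

Using Cauchy–Schwarz again, together with (26),

$$\mathbb E\{1_{\Omega^c}|f_{k_0}^TZ_{k_0}|\}\lesssim\sqrt\varepsilon R_{\mathcal I}B_{\mathcal I}+\sqrt\varepsilon\,\Lambda\sum_{\mathcal I}\|\mathbb EJ_k\|.$$

Finally, (23) gives $\sum_{\mathcal I}B_{\mathcal I}^2\lesssim\beta^2$ and $\sum_{\mathcal I}R_{\mathcal I}^2\lesssim\Lambda^2+\varepsilon$, where the sums run over blocks. Adding the bounds of Steps 2–4 over all blocks proves the lemma. ∎

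**Lemma 3.** *We have $\Lambda^2\lesssim\varepsilon$. Consequently, the bound in Lemma 2 is $\lesssim\beta\varepsilon$.*

*Proof.* Square (20), and use (18) and $\ell\le2-\theta$:

$$\mathbb E\|f_{k+1}\|^2\le\mathbb E\|f_k\|^2-\theta e_k-2\mathbb Ef_k^Tu_k+2\sqrt{\ell e_k}\,\|u_k\|_{L^2}+\|u_k\|_{L^2}^2.$$

Here $\sum_k\|u_k\|_{L^2}^2\le\ell\rho_1\sum_k\|a_k\|_C^2\lesssim\varepsilon$. Apply Lemma 2 with $y_k=a_k$ and $z_k=0$. Then $\tilde J_k=-u_k$ and $\mathbb EJ_k=a_{k+1}-a_k$, so $\beta\lesssim1$. Summing over $k<m$ gives

$$\mathbb E\|f_m\|^2+\theta\sum_{k<m}e_k\lesssim\sqrt\varepsilon\,\Lambda+\varepsilon\qquad\text{for all }m\le n.$$

Hence $\Lambda^2\lesssim\sqrt\varepsilon\Lambda+\varepsilon$, which implies $\Lambda^2\lesssim\varepsilon$. ∎

We now prove the theorem. Given deterministic vectors $p$ and $z_k$, define $y_{n-1}=p$ and $y_{k-1}=Qy_k+Gz_k$ for $0\le k<n$. Since $\mathbb Eu_k=0$, (20) gives

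$$\mathbb Ef_{k+1}^Ty_k=\mathbb Ef_k^T(y_{k-1}-Gz_k-\tilde H_ky_k).$$

Summing over $k$, with $J_k=G_kz_k-H_ky_k$, we obtain

$$\mathbb Ef_n^Tp+\sum_{k<n}\mathbb Ef_k^TG_kz_k=\sum_{k<n}\mathbb Ef_k^T\tilde J_k,\qquad\mathbb EJ_k=y_{k-1}-y_k.\tag{27}$$

*Initial error.* Take $z_k=0$ and $p=\mathbf P_0a_n$, so that $y_k=Q^{n-1-k}p$. Applying (19) in each eigen-coordinate gives $\beta\lesssim\sqrt d\,\|p\|$. By (27) and Lemma 3,

$$\big|\mathbb E\|w_n\|_{\mathbf P_0}^2-\|a_n\|_{\mathbf P_0}^2\big|\le\mathbb E\|f_n\|_{\mathbf P_0}^2+2|\mathbb Ef_n^Tp|\lesssim\varepsilon\big(\|\mathbf P_0\|+\sqrt d\,\|\mathbf P_0a\|\big).$$

Since $\sum_a\|\mathbf P_0a\|\le\sqrt d\,\mathrm{Tr}(\mathbf P_0)$, summing over $a$ proves (10).

*Noise.* Take $p=0$ and $z_k=a_k$. Then $y_k=q^{k+1}r_k$ for $-1\le k<n$, where $r_k=\sum_{i=0}^{n-2-k}(qQ)^iGa$. Since $0\preceq G\preceq C$, we have $\|C^{-1/2}Ga\|\le\sqrt\lambda$. By Cauchy–Schwarz and (19),

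$$\sum_{i\ge0}\|(qQ)^iGa\|\le(\theta\lambda)^{-1/2}\,\theta^{-1/2}\,\|C^{-1/2}Ga\|\le1/\theta.$$

So the maximum and the total variation of $(r_k)$ are $\lesssim1$. By (19), the same holds for $(y_k)$. Applying (19) in each eigen-coordinate also gives $\|r_k\|_C\le(2/\theta)\|C^{-1/2}Ga\|\lesssim\sqrt\lambda$, so $\sum_k\|y_k\|_C^2\lesssim1$. Thus $\beta\lesssim1$. By (27) and Lemma 3,

$$\Big|\sum_{k<n}\big(\mathbb E\|w_k\|_{G_k}^2-\|a_k\|_G^2\big)\Big|\le\sum_{k<n}e_k+2\Big|\sum_{k<n}\mathbb Ef_k^TG_ka_k\Big|\lesssim\varepsilon.$$

Summing over $a$ in (21) proves (11). ∎

## Appendix B: Proof of Corollary 1

By (21), $T(n)\to0$ will follow from $\mathbb E\|w_n\|^2\to0$. From (18),

$$\mathbb E\|w_{k+1}\|^2\le\mathbb E\|w_k\|^2-\theta\,\mathbb E\|w_k\|_{H_k}^2.\tag{28}$$

For independent regressors, this gives $\mathbb E\|w_n\|^2\le(1-\theta\mu\delta)^n$.

For stationary data, we may use the single sequence $H_k=\mu\mathbf H(-1-k)$, $k\ge0$, for all $n$, and likewise for $G_k$. By (28) and (18), the series $\sum_k\mathbb E\|w_k\|_{H_k}^2$ and $\sum_k\mathbb E\|H_kw_k\|^2$ converge. Since $\|w_{k+1}\|^2\le\|w_k\|^2+\|H_kw_k\|^2$, the variable $w_*^2=\sup_k\|w_k\|^2$ is integrable.

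Fix $m$. By (18), as $k\to\infty$,

$$\sum_{i=k}^{k+m-1}\mathbb E\|w_k\|_{H_i}^2\le2\sum_{i=k}^{k+m-1}\big(\mathbb E\|w_i\|_{H_i}^2+\ell\,\mathbb E\|w_i-w_k\|^2\big)\to0.$$

Lemma 1 holds with any $m$ in place of $N$. So the event $\sum_{i=k}^{k+m-1}H_i\succeq mC/2$ fails with probability at most $12\varepsilon_m$. Therefore

$$\limsup_k\mathbb E\|w_k\|^2\le\sup\big\{\mathbb E\{w_*^21_A\}:\mathbb P(A)\le12\varepsilon_m\big\},$$

and the right side tends to zero as $m\to\infty$. Also, $V(n)$ is nondecreasing by (21) and bounded by (11), so it converges.

In both cases,

$$\lim_n\bar V(n)=\frac\mu2\mathrm{Tr}(\mathbf G\mathbf C^{-1})+\frac{\mu^2}2\mathrm{Tr}\big(\mathbf G(2\mathbf I-\mu\mathbf C)^{-1}\big).$$

The last term lies between $0$ and $d\sigma^2\mu^2\nu/(2\theta)$. Now (12) follows from (11), $\nu\le L$ and $\varepsilon_N\le\mu L\rho_N$.

If $\mu(\delta+\nu)\le2$, then $\|\mathbf Q\|=1-\mu\delta$. The maximum of $\bar T(n)$ over $\mathrm{Tr}(\mathbf P_0)=1$ is $\|\mathbf Q\|^{2n}$, so (13) follows from (10). ∎

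## Appendix C: Proof of Theorem 2

Let $\mu L\le1$ and $\varepsilon=\varepsilon_N$. Here constants may depend on the law of the data. Since $\varepsilon\ge\rho_1\mu L/2$, we have $\mu=O(\varepsilon)$ and $\mu\sqrt\varepsilon=o(\varepsilon)$.

Define the stationary process

$$\mathbf P(n)=\mu^2\sum_{k\ge0}\boldsymbol\Phi_{n,k}\mathbf G(n-1-k)\boldsymbol\Phi_{n,k}^T,\qquad\boldsymbol\Phi_{n,k}=(\mathbf I-\mu\mathbf H(n-1))\cdots(\mathbf I-\mu\mathbf H(n-k)).$$

By Appendix B, $\mathrm{MSD}=\mathbb E\,\mathrm{Tr}\,\mathbf P(0)$. As $H_k\preceq I$, inequality (28) holds pathwise with $\theta=1$. Hence $\sum_k\|w_k\|_{H_k}^2\le1$ for any unit vector $w_0$, and $\mathbf P(n)\preceq\mu\sigma^2\mathbf I$.

The process $\boldsymbol\Delta(n)=\mathbf P(n)/\mu-\mathbf S$ is thus uniformly bounded. With all terms on the right taken at time $n$, it satisfies

$$\boldsymbol\Delta(n+1)=\boldsymbol\Delta-\mu(\mathbf H\boldsymbol\Delta+\boldsymbol\Delta\mathbf H)+\mu\boldsymbol\Xi+\mu^2\mathbf H(\mathbf S+\boldsymbol\Delta)\mathbf H.\tag{29}$$

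*Step 1: $\|\boldsymbol\Delta(0)\|_{L^2}=O(\sqrt\varepsilon)$.* For vectors $a,a'$ of the eigenbasis, with primes marking the sequences built from $a'$,

$$\frac{a^T\mathbf P(0)a'}{\mu\sigma^2}=\sum_{k\ge0}\big(f_k^TG_kw_k'+a_k^TG_kf_k'+a_k^T\tilde G_ka_k'+a_k^TGa_k'\big).$$

Pathwise, $\sum_k\|w_k'\|_{H_k}^2\le1$ and $\sum_k\|a_k\|_{H_k}^2\le L/\delta$. By Cauchy–Schwarz and Lemma 3, the first two series are $O(\sqrt\varepsilon)$ in $L^2$. By Lemma 1, (22) and (23), the third has $L^2$ norm $\lesssim\sqrt\varepsilon\sum_{\mathcal I}[a]_{\mathcal I}[a']_{\mathcal I}\lesssim\sqrt\varepsilon$. The fourth is geometric and equals $\sigma^{-2}a^T\mathbf Sa'+O(\mu)$. This proves the claim.

*Step 2: the mean of $\mathrm{Tr}\,\boldsymbol\Delta$.* Put $\widetilde{\mathbf H}=\mathbf H-\mathbf C$. Multiply (29) by $\mathbf C^{-1}$, take traces and expectations, and use stationarity:

$$\mathbb E\,\mathrm{Tr}\,\boldsymbol\Delta=\frac\mu2\mathbb E\,\mathrm{Tr}(\mathbf C^{-1}\mathbf H\mathbf S\mathbf H)-\mathbb E\,\mathrm{Tr}(\mathbf C^{-1}\widetilde{\mathbf H}\boldsymbol\Delta)+O(\mu\sqrt\varepsilon).\tag{30}$$

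Equation (29) can also be written as

$$\boldsymbol\Delta(n+1)=\mathbf Q\boldsymbol\Delta\mathbf Q+\mu\big[\boldsymbol\Xi-\widetilde{\mathbf H}\boldsymbol\Delta-\boldsymbol\Delta\widetilde{\mathbf H}+O(\mu)\big].$$

Iterate this into the past, and shift time in each term. We obtain

$$\mathbb E\,\mathrm{Tr}(\mathbf C^{-1}\widetilde{\mathbf H}\boldsymbol\Delta)=\mathbb E\,\mathrm{Tr}\big(\mathbf Y[\boldsymbol\Xi-\widetilde{\mathbf H}\boldsymbol\Delta-\boldsymbol\Delta\widetilde{\mathbf H}+O(\mu)]\big),\tag{31}$$

where $\mathbf Y(n)=\mu\sum_{k\ge1}\mathbf Q^{k-1}\mathbf C^{-1}\widetilde{\mathbf H}(n+k)\mathbf Q^{k-1}$.

*Step 3: $\|\mathbf Y(0)\|^2/\varepsilon$ is uniformly integrable in $\mu$.* The linear map applied to $\widetilde{\mathbf H}(k)$ in $\mathbf Y(0)$ has norm $O(\mu e^{-\mu\delta k})$. Consecutive maps differ by $O(\mu^2e^{-\mu\delta k})$. Sum by parts on blocks of length $N$, using $1\le N\mu L\le2$. This gives

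$$\|\mathbf Y(0)\|\le O(1/N)\sum_i\pi_i\|\boldsymbol\Sigma_i\|,$$

where $(\pi_i)$ is a deterministic probability vector and $\boldsymbol\Sigma_i$ is a sum of $m_i\le N$ consecutive matrices $\widetilde{\mathbf H}(k)$. Note that $N^2\varepsilon\ge m_i\rho_{m_i}$. By Jensen's inequality, $\|\mathbf Y(0)\|^2/\varepsilon$ is at most a constant times a convex combination of the variables $\|\boldsymbol\Sigma_i\|^2/(m_i\rho_{m_i})$. These are uniformly integrable by hypothesis, and convex combinations preserve this property.

In particular, $\|\mathbf Y\|_{L^2}=O(\sqrt\varepsilon)$. The $O(\mu)$ term in (31) therefore contributes $o(\varepsilon)$.

*Step 4: the cubic terms.* Both $\mathbf Y$ and $\boldsymbol\Delta$ are uniformly bounded and change by $O(\mu)$ in one step. Fix $m$, and put $\bar{\mathbf H}_m=m^{-1}\sum_{k=0}^{m-1}\widetilde{\mathbf H}(k)$. Averaging over $m$ time shifts gives

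$$\mathbb E\,\mathrm{Tr}(\mathbf Y\widetilde{\mathbf H}\boldsymbol\Delta)=\mathbb E\,\mathrm{Tr}\big(\mathbf Y(0)\bar{\mathbf H}_m\boldsymbol\Delta(0)\big)+O(m\mu\sqrt\varepsilon).$$

By Step 1, the first term on the right has modulus at most

$$O(\varepsilon)\,\big(\mathbb E\{\|\bar{\mathbf H}_m\|^2\|\mathbf Y(0)\|^2/\varepsilon\}\big)^{1/2}.$$

The matrix $\bar{\mathbf H}_m$ is bounded, and tends to zero in probability by Lemma 1. By Step 3, the last expectation tends to zero as $m\to\infty$, uniformly in $\mu$. Letting $\mu\to0$ and then $m\to\infty$ shows that $\mathbb E\,\mathrm{Tr}(\mathbf Y\widetilde{\mathbf H}\boldsymbol\Delta)=o(\varepsilon)$. The same argument applies to $\mathbb E\,\mathrm{Tr}(\mathbf Y\boldsymbol\Delta\widetilde{\mathbf H})$.

Thus (31) equals $\mathbb E\,\mathrm{Tr}(\mathbf Y\boldsymbol\Xi)+o(\varepsilon)$. Insert this into (30), and use $\mathrm{MSD}=\mu\,\mathrm{Tr}\,\mathbf S+\mu\,\mathbb E\,\mathrm{Tr}\,\boldsymbol\Delta$. Since $\mathrm{Tr}\,\mathbf S=\frac12\mathrm{Tr}(\mathbf G\mathbf C^{-1})$ and $\mathbb E\boldsymbol\Xi=\mathbf 0$, we obtain (14). In the summable case $\varepsilon=O(\mu)$, and dominated convergence replaces $\mathbf Q$ by $\mathbf I$. ∎

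## Appendix D: Proof of Theorem 3

On a filled triangle, $\mathbf L_u=\mathbf b\mathbf b^T$ and $\mathbf L_d=3\mathbf I-\mathbf b\mathbf b^T$ for some $\mathbf b\in\{\pm1\}^3$. For an edge indicator $\mathbf e$, the vectors $\mathbf L_u\mathbf e$ and $\mathbf L_d\mathbf e$ are therefore orthogonal, with squared norms $3$ and $6$. Since $\mathbf x(n)$ and $\mathbf x(n-1)$ are supported on different triangles,

$$\mathbf H(n)=\mathrm{diag}\big(1+s(n),\ 3+3s(n-1),\ 6+6s(n-1)\big),\qquad\mathbf G(n)=\sigma^2\,\mathrm{diag}(1,3,6).$$

So we may take $L=12$, and $\frac\mu2\mathrm{Tr}(\mathbf G\mathbf C^{-1})=\mu\sigma^2$.

Put $\Gamma_N=\sum_{k=0}^{N-1}\gamma(k)$. The matrix in (8) has at most nine nonzero entries. Each has the form $\frac49\sum_{k=0}^{m-1}\gamma(k+i)$ with $|i|\le1$, and $i=0$ on the diagonal. Since $0\le\gamma(k)\le\gamma(0)$, we get $\rho_N\asymp\Gamma_N$. Hence $\varepsilon_N\to0$, and Corollary 1 applies. For the stated $N$, we have $1/12\le\mu N\le1/6$, so $\varepsilon_N\asymp\mu\Gamma_N$.

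The three coordinates evolve separately. Consider the one with weight $\omega\in\{1,3,6\}$. In the notation of (21), $\|w_k\|^2=e^{-\Theta_k}$ with

$$\Theta_k=\kappa_0k+\kappa_1\sum_{i<k}s_i,\qquad\kappa_0=-2\log(1-\mu\omega),\quad\kappa_0+\kappa_1=-2\log(1-2\mu\omega),$$

where the $s_i$ are consecutive values of $s$. For $\mu\le1/24$, we have $\kappa_1\ge2\mu$ and $\kappa_0+\kappa_1\le48\mu$. Also $\mathbb E\Theta_k=k\bar\kappa$, with $\bar\kappa=3\mu\omega+O(\mu^2)$. All implied constants here are absolute.

Jensen's inequality gives $\mathbb E\|w_k\|^2\ge e^{-k\bar\kappa}$ for every $k$. For $2N\le k\le3N$, we have $0\le\Theta_k\le24$ and

$$\mathrm{Var}\,\Theta_k=\kappa_1^2\sum_{|i|<k}(k-|i|)\gamma(i)\ge4\mu^2N\Gamma_N\ge\mu\Gamma_N/3.$$

For these $k$, strong convexity of $e^{-x}$ on $[0,24]$ gives

$$\mathbb E\|w_k\|^2\ge e^{-k\bar\kappa}+c\,\mu\Gamma_N,\qquad c=e^{-24}/6.\tag{32}$$

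By (21), this coordinate contributes to the MSD the amount

$$\mu^2\sigma^2\omega\sum_{k\ge0}\mathbb E\|w_k\|^2\ge\mu^2\sigma^2\omega\Big(\frac1{\bar\kappa}+\frac{c\,\Gamma_N}{12}\Big)\ge\frac{\mu\sigma^2}3+\mu^2\sigma^2\Big(\frac{c\,\Gamma_N}{12}-O(1)\Big).$$

Adding the three coordinates proves (16). Taking $k=2N$ in (32), and using $e^{-2N\bar\kappa}=(1-3\mu\omega/2)^{4N}+O(\mu)$, proves (17). The final equivalence follows from (12) and (16). ∎
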